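# The Complexity of Delta-Decisions over the Unbounded Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of δ-deciding first-order sentences over the reals with exp, sin and cos when the quantifiers are unbounded. Arithmetic and comparisons are exact, and each call to a transcendental function may independently err by δ (relative error for exp, absolute error for sin and cos). In this model the problem is TOWER-complete. Sentences with $k$ quantifier blocks are δ-decidable in time bounded by a tower of $O(k)$ exponentials. With $2j$ blocks the problem is hard for $j$-fold nondeterministic exponential time, already with cosine alone and $\delta=1/4$. In particular, exists-forall problems are NEXP-hard and solvable in elementary time. The upper bound comes from a counterexample-guided loop, and it needs no conjecture from transcendence theory.

## 1 Introduction

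Delta-decision procedures handle nonlinear real arithmetic by tolerating a small one-sided numerical error [2, 3]. Kong, Solar-Lezama and Gao [1] extended the practical algorithms to $\exists\forall$-formulas, with global optimization and Lyapunov function synthesis as the main applications. Both applications naturally quantify over unbounded sets. A global minimum is compared with every point, and a global Lyapunov function must decrease at every nonzero state and every time. Branch-and-prune, however, terminates because its search space is compact. For the damped Mathieu system, the Lyapunov conditions are checked in [1] only for $0.1\le\|x\|\le1$ and $0.1\le t\le1$. We ask what it costs to remove such bounds.

The first difficulty is the notion of error. Relaxing $f\ge0$ to $f\ge-\delta$ does not help on unbounded domains, because large polynomial factors cancel the slack. This is how Richardson's undecidability proof works [4]. We therefore place the error on the calls to transcendental functions, as in [7], and keep everything else exact. The second difficulty is termination. An unbounded domain has no finite grid, and finitely many point counterexamples need not refute a false formula.

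In this error model we prove the following.

- Sentences with $k$ quantifier blocks can be δ-decided in time bounded by a tower of $O(k)$ exponentials (Theorem 8). So every fixed quantifier pattern, including $\exists\forall$, has elementary complexity.
- For $\delta=1/4$, sentences with $2j$ blocks are hard for $j$-NEXP. So the height of the tower must grow linearly with $k$, and the full problem is TOWER-complete (Theorem 10).
- TOWER-completeness also holds for the original weakening of [1], on sentences whose atoms compare the cosine of a polynomial with a constant (Corollary 11).

For comparison, bounded sentences with $k$ blocks lie at level $k$ of the polynomial hierarchy, under the polynomial-time assumptions of [2]. Our upper and lower bounds do not match at individual levels. In particular we leave open the exact class of the $\exists\forall$ fragment.

Section 2 fixes the definitions and Section 3 describes the algorithm. Section 4 proves its δ-completeness and its running time. Section 5 proves the lower bounds.

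**Related Work.** The completeness theorems for δ-decisions [2, 3, 9], quasi-decisions [8] and approximate axiomatizations [7] concern bounded variables. The recent MCSAT procedure of [10] treats quantifier-free transcendental formulas. The exact theory of the reals with exp is known to be decidable under Schanuel's conjecture [5, 6]. Hrushovski [11] showed that pseudo-finite fields with an additive character are decidable in continuous logic, a close analogue of tolerating errors in sine.

Several of our tools adapt known ideas. Peterzil and Starchenko [12] described the closure of an o-minimal set in a torus. Lemma 2 is a quantitative statement in that spirit, and we use it as Lenstra [13] uses flatness of convex bodies. Lemma 1 is a finitary counterpart of valuation arguments for the real exponential field [14, 15]. Lemma 4 is a version of fiber cutting from Pfaffian geometry [16, 17]. Section 4.3 borrows from algorithms for exp-log asymptotics [18]. The lower bound follows Stockmeyer's plan of defining ever longer rulers [19]. We obtain the rulers from duality for subgroups of $\mathbb R$.

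## 2 Preliminaries

### 2.1 Delta-Decisions without Bounds

Terms are built from variables and rational constants by $+,-,\times,\exp,\sin,\cos$. Formulas are built from atoms $t>0$ and $t\ge0$ by $\wedge,\vee,\exists,\forall$. Quantifiers range over $\mathbb R$. Negations are pushed to the atoms. Division, roots, logarithms and inverse trigonometric functions can be expressed with extra variables.

**Definition 1 (Weakening and Strengthening).** A *δ-value* of a term is obtained by evaluating each occurrence of $\exp(a)$, $\sin(a)$, $\cos(a)$ as $\exp(a+e)$, $\sin(a)+e$, $\cos(a)+e$, with a separate error $|e|\le\delta$ for each occurrence. The formula $\varphi^{-\delta}$ replaces each atom by the statement that some δ-value satisfies it. The formula $\varphi^{+\delta}$ asks that every δ-value satisfy it.

Thus $\varphi^{+\delta}\Rightarrow\varphi\Rightarrow\varphi^{-\delta}$, and $(\neg\varphi)^{+\delta}$ is equivalent to $\neg(\varphi^{-\delta})$. On a compact domain, δ-values converge uniformly to the true values. There, our weakening for a small enough tolerance implies the weakening of [1].

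**Definition 2 (Delta-Decision).** Given a sentence $\varphi$ and a rational $\delta\in(0,1)$, a δ-complete procedure terminates with a correct answer among **false** ($\varphi$ is false) and **δ-true** ($\varphi^{-\delta}$ is true).

**Example.** Let $f=(x_2,\,-x_2-(2+\sin t)x_1)$ be the Mathieu system of [1], let $V_c$ be a quadratic form with coefficients $c$, and let
$$\varphi:=\exists c\ \forall t,x\ \big(x=0\ \vee\ (V_c(x)>0\wedge\nabla V_c\cdot f<0)\big).$$
The form $2x_1^2+x_1x_2+x_2^2$ has derivative $-\kappa x_1^2+(3-2\kappa)x_1x_2-x_2^2$, where $\kappa=2+\sin t$. This is negative definite for $0.9\le\kappa\le3.1$, so $\varphi^{+0.1}$ holds. On input $(\neg\varphi,0.1)$ a δ-complete procedure must therefore answer **false**. This proves $\varphi$ exactly, for all times and all states.

### 2.2 Semialgebraic and Exponential Sets

Let $\mathrm{tow}_0(n)=n$ and $\mathrm{tow}_{j+1}(n)=2^{\mathrm{tow}_j(n)}$. A bound is *elementary* if it is at most $\mathrm{tow}_j$ for a fixed $j$. The letter $E$ denotes an elementary function, which may change between occurrences. We often use that raising a number to an elementary power an elementary number of times gives an elementary result.

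The class $j$-NEXP is nondeterministic time $\mathrm{tow}_j(n^{O(1)})$. The class TOWER is time $\mathrm{tow}_{E(n)}(1)$, and its completeness notion uses elementary reductions [20].

A *Tarski formula* contains no transcendental functions. Powers are written out as products, and distinct quantifiers bind distinct variables. We use basic semialgebraic geometry [21] and the following facts.

**(F1)** [21] Quantifiers can be eliminated from a Tarski formula of length $\ell$ with $\nu$ variables in time $\ell^{E(\nu)}$. A formula for a function that chooses a point in each nonempty member of a semialgebraic family can be found in elementary time.

**(F2)** [16] The zero set in $\mathbb R^d$ of a real polynomial of degree $D$ in $z_1,\dots,z_d,e^{z_1},\dots,e^{z_d}$ has at most $E(d+D)$ connected components.

Our points $z\in\mathbb R^d$ have $p$ distinguished pairs of coordinates $(u_i,w_i)$. Put
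$$\lambda_i=u_i-\log w_i,\qquad\Gamma=\{z:w>0,\ \lambda=0\},\qquad w^m=\textstyle\prod_iw_i^{m_i}.$$
A semialgebraic set is *prepared* if it is closed in $\mathbb R^d$ and $w>0$ on it. Every semialgebraic subset of $\{w>0\}$ is a projection of a prepared set, uniformly in parameters and at elementary cost. To see this, eliminate quantifiers and replace $f\ge0$ by $f=y^2$ and $f>0$ by $fy^2=1$, with new variables $y$. Products and sums of squares then give a single equation.

An *exponential set of format* $F$ is a coordinate projection of $S\cap\Gamma$, where $S$ is defined by a Tarski formula of length at most $F$ with arbitrary real parameters. These sets are closed under products, projections and intersections with semialgebraic sets, with polynomial growth of the format. By (F2), they have at most $E(F)$ connected components.

### 2.3 Systems and Programs

Write $\|s\|$ for the distance from a real number $s$ to $2\pi\mathbb Z$.

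**Definition 3 (System).** A *system* is a family $S_x\subseteq\mathbb R^d$ given by a Tarski formula, with $p$ pairs $(u_i,w_i)$ and $K$ further distinguished coordinates $\theta_j$, called *phases*. An *ε-solution* is a point of $S_x$ with $w_i>0$, $|\lambda_i|\le\varepsilon$ and $\|\theta_j\|\le\varepsilon$ for all $i,j$. A $0$-solution is called *exact*.

**Definition 4 (Program).** A *program* of precision $\eta$ is a finite list of steps. Each step computes a real number from the input and earlier values. It applies either a total function given by a Tarski formula or one of three calls:

- $\mathsf{Exp}(a)$ returns some $y>0$ with $|a-\log y|\le\eta$;
- $\mathsf{Log}(a)$, used only for $a>0$, returns some $y$ with $|y-\log a|\le\eta$;
- $\mathsf{Mod}(a)$ returns some $y\in[0,7]$ with $\|a-y\|\le\eta$.

A *run* is an execution with any legal answers. The *size* of a program is its length plus $1/\eta$. For $A\subseteq B$, a program *decides* $(A,B)$ if every run outputs a bit, which is 1 on inputs in $A$ and 0 on inputs outside $B$.

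We describe programs using branches and bounded loops. These can be unfolded by executing every branch and selecting the result with a semialgebraic step. When programs are combined, we use the finest of their precisions.

## 3 Algorithm

The algorithm removes one quantifier block at a time. Each block becomes a system. A system is solved by repeatedly finding an integer combination of its coordinates whose value can be located. This turns one transcendental constraint into a polynomial constraint. The two lemmas stated in this section are proved in Section 4. All tolerances ε are at most $1/2$.

### 3.1 Quantifier Blocks as Systems

Let $\psi(x)$ be quantifier-free. For each occurrence of exp, introduce a pair $(u,w)$ for its argument and value. For each occurrence of sin or cos with argument $a$, introduce a variable $r\in[0,7]$, a phase $\theta=a-r$, and a value $v$ with $|v-T(r)|\le\delta/3$. Here $T$ is a rational polynomial within $\delta/3$ of the function on $[0,7]$. Finally, require $\psi$ with these values substituted.

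If $\psi(x)$ holds, this system has an exact solution. If it has a $\delta/3$-solution, then $\psi^{-\delta}(x)$ holds.

Now suppose that a program of precision $\eta$ decides $(A,B)$ on inputs $(x,y)$. Form a system with parameter $x$ whose variables are $y$ and the values of all steps. Require that the semialgebraic steps are correct and that the output is 1. Each $\mathsf{Exp}$ or $\mathsf{Log}$ call gives a pair. Each $\mathsf{Mod}$ call gives a phase, namely its argument minus its answer, and we require the answer to lie in $[0,7]$.

If $(x,y)\in A$ for some $y$, the run with exact answers is an exact solution. Conversely, an $\eta$-solution is a run with output 1, so $(x,y)\in B$ for some $y$. Hence a program that decides
$$\big(\{x:S_x\text{ has an exact solution}\},\ \{x:S_x\text{ has an }\varepsilon\text{-solution}\}\big)\tag{1}$$
for $\varepsilon=\eta$ also decides $(\exists y\,A,\exists y\,B)$. For a universal block, negate the output before and after this construction. It remains to construct programs for (1).

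### 3.2 Pruning Exponential Constraints

We first ignore the phases.

**Lemma 1 (Location).** Let a Tarski formula of length $\ell$ with $\nu$ variables define a family of prepared sets $V_x$, with $p\ge1$. In elementary time one can construct positive integers $D,R\le\ell^{E(\nu)}$ and a program without $\mathsf{Mod}$ that outputs a list of *candidates*, with the following property. If $V_x\cap\Gamma\ne\emptyset$, then for every run there are a point of $V_x\cap\Gamma$, a candidate $c$, and a nonzero $m\in\mathbb Z^p$ with $|m|_\infty\le D$, such that $|m\cdot u-c|\le R$ at that point.

**Algorithm 1.** $\mathsf{SolveExp}(V_x,p,\varepsilon)$

1. If $p=0$, return a point of $V_x$, or **none** if $V_x$ is empty.
2. Compute the candidates of Lemma 1. Put $\eta=\varepsilon/(12pD)$.
3. For each candidate $c_0$, each $c\in c_0+\eta\mathbb Z$ with $|c-c_0|\le R$, and each nonzero $m$ with $|m|_\infty\le D$:
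   - let $y=\mathsf{Exp}(c)$, with precision $\eta$;
   - let $V'=V_x\cap\{|m\cdot u-c|\le\eta,\ |w^m-y|\le3\eta y\}$, with new parameters $c,y$;
   - drop one pair $i$ with $m_i\ne0$ from the distinguished pairs;
   - if $\mathsf{SolveExp}(V',p-1,\eta)$ returns a point, return it.
4. Return **none**.

We claim that every run either returns a point of $V_x$ with $|\lambda|_\infty\le\varepsilon$ or correctly reports that $V_x\cap\Gamma=\emptyset$. The proof is by induction on $p$.

If $V_x\cap\Gamma\neq\emptyset$, the point given by Lemma 1 satisfies $|m\cdot u-c|\le\eta$ for some choice in Step 3. It then has $|\log(w^m/y)|\le2\eta$, so it lies in $V'$, and that recursive call succeeds. Conversely, every point of $V'$ has $|m\cdot\lambda|\le6\eta$. A returned point has $|\lambda_j|\le\eta$ for $j\ne i$, and hence $|\lambda_i|\le(6+pD)\eta\le\varepsilon$.

Each level adds only two variables to the formula for $V$. The computation of the candidates does not enter this formula, since $c$ and $y$ are parameters. So each level raises the sum of $\ell$ and $1/\varepsilon$ to an elementary power. The recursion has depth $p$ and elementary branching. The unfolded program therefore has elementary size and is constructed in elementary time. For a set that is not prepared, we prepare it once before the recursion.

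### 3.3 Counterexample-Guided Pruning of Phases

Given $K\ge1$ and $\varepsilon$, put
$$\varepsilon'=\frac{\varepsilon}{2K},\qquad Q=\lceil14K/\varepsilon'\rceil^K,\qquad H=(Q+1)^K.$$
Let $\mathcal N$ be the set of primitive vectors in $\mathbb Z^K$ of Euclidean length at most $H$. Two points $\theta,\theta'\in\mathbb R^K$ are *apart* if $|n\cdot(\theta-\theta')|>1$ for every $n\in\mathcal N$.

**Lemma 2 (Flatness).** There is $N=E(F+1/\varepsilon)$ with the following property. If an exponential set $Y\subseteq\mathbb R^K$ of format $F$ contains $N$ pairwise apart points, then it contains a point within $\varepsilon$ of $2\pi\mathbb Z^K$.

We apply this to $Y_x=\{\theta(z):z\in S_x,\ w>0,\ |\lambda|_\infty\le\varepsilon\}$. This is an exponential set, as one sees by introducing $u'$ with $w_i=e^{u_i'}$ and $|u-u'|_\infty\le\varepsilon$. Its format does not depend on $x$.

For a universal block, the points found in Step 2 below are tentative counterexamples, whose phases may be wrong. Each one excludes a family of slabs from the later search. By Lemma 2, a long sequence of them proves that an ε-solution exists.

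**Algorithm 2.** $\mathsf{Decide}(S_x,K,\varepsilon)$

1. If $K=0$, return 1 exactly when $\mathsf{SolveExp}$ finds a point.
2. For $j=1,\dots,N$, apply $\mathsf{SolveExp}$ with tolerance $\varepsilon$ to the part of $S_x$ where $\theta$ is apart from $\theta(z_1),\dots,\theta(z_{j-1})$. Call the result $z_j$. If it is **none**, go to Step 4.
3. Return 1.
4. For each point $z_i$ found and each $n\in\mathcal N$, let $c=n\cdot\theta(z_i)$. Choose a unimodular matrix $U$ with first row $n$, and put $\eta=\varepsilon/(4(2H)^K)$. Let $r=\mathsf{Mod}(c)$, with precision $\eta$, and let $\varpi$ be a rational within $\eta$ of $2\pi$. For each $c'\in\{c-r,\ c-r+\varpi\}$:
   - add the constraint $|n\cdot\theta-c'|\le2\eta$, with new parameter $c'$;
   - take the last $K-1$ coordinates of $U\theta$ as the phases;
   - if $\mathsf{Decide}$ returns 1 on this system with tolerance $\eta$, return 1.
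5. Return 0.

Applying Euclid's algorithm to successive pairs of coordinates gives a $U$ such that the absolute row sums of $U$ and $U^{-1}$ are at most $(2H)^K$. We use this choice.

**Proposition 3.** Algorithm 2 unfolds, in elementary time, to a program that decides (1).

*Proof.* We use induction on $K$. Step 1 is correct by Section 3.2, and Step 3 is correct by Lemma 2.

In Step 4, both values $c'$ are within $2\eta$ of $2\pi\mathbb Z$. So at an $\eta$-solution of the new system, every coordinate of $U\theta$ is within $4\eta$ of $2\pi\mathbb Z$. Such a point is an $\varepsilon$-solution of $S_x$. Thus the answer 1 is always justified.

Suppose that $S_x$ has an exact solution and Step 4 is reached. The solution is not apart from all the $z_i$, so $|n\cdot\theta-c|\le1$ for some choice of $n$ and $c$. Since $n\cdot\theta\in2\pi\mathbb Z$ and $n\cdot\theta-(c-r)\in[-1,8]$, one of the two values $c'$ is within $2\eta$ of $n\cdot\theta$. The corresponding system has an exact solution, so the answer is 1.

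Along a branch, $1/\varepsilon$ is raised to the power $E(K)$ at most $K$ times. The formula for the system grows only by the linear constraints of Step 4. In particular, $N$ does not affect the formulas passed to the next level. So the total size is elementary. ∎

## 4 δ-Completeness

We first prove Lemmas 1 and 2. We then show how a Turing machine can handle the outermost block, although the programs may produce numbers too large to write down.

### 4.1 Location

**Lemma 4 (Isolated Solutions).** Let $V\subseteq\mathbb R^d$ be prepared, and let $\tau$ be a coordinate function or $0$. There is a partition of $V$ into semialgebraic sets $Z_0,\dots,Z_d$, each locally a $C^1$ manifold on which $\lambda$ has locally constant rank, with the following property. If $Z$ is the set of points $z\in Z_i$, for all $i$, at which $(d\lambda,d\tau)$ is injective on $T_zZ_i$, then
$$\tau(Z\cap\Gamma)=\tau(V\cap\Gamma).$$
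For a family of length $\ell$ with $\nu$ variables, these sets have uniform definitions of length $E(\nu)\ell$ with $E(\nu)$ variables.

*Proof.* Let $f_0=|z|^2$ and $f_j=z_j$ for $1\le j\le d$. Call a point of a set *regular* if, near that point, the set is a $C^1$ manifold on which $\lambda$, $(\lambda,\tau)$ and all the maps $(\lambda,\tau,f_0,\dots,f_j)$ have constant rank. This is a first-order condition over the real field, because $d\lambda_i=du_i-dw_i/w_i$.

Put $V_0=V$. Let $Z_i$ be the set of regular points of $V_i$, and let $V_{i+1}=V_i\setminus Z_i$. The set $Z_i$ is open and dense in $V_i$, so the dimension drops at each step and $V_{d+1}=\emptyset$. Each step uses $E(\nu)$ copies of the previous formula, which gives the size bounds.

Let $t\in\tau(V\cap\Gamma)$. The closed set $V\cap\Gamma\cap\{\tau=t\}$ has a point $z^*$ that minimizes $(f_0,\dots,f_d)$ lexicographically. Say $z^*\in Z_i$. Near $z^*$, the set $M=Z_i\cap\Gamma\cap\{\tau=t\}$ is a manifold whose tangent space is the kernel of $(d\lambda,d\tau)$ on $TZ_i$.

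Suppose that $f_0,\dots,f_{j-1}$ are constant on $M$ near $z^*$. Then $z^*$ is a local minimum of $f_j$ on $M$. So $(\lambda,\tau,f_0,\dots,f_j)$ has the same rank as $(\lambda,\tau)$ at $z^*$, and by regularity also nearby. Hence $f_j$ is constant on $M$ near $z^*$. By induction all coordinates are locally constant on $M$. Thus $T_{z^*}M=0$ and $z^*\in Z$. ∎

*Proof of Lemma 1.* Apply Lemma 4 with $\tau=0$. Then $\dim Z_x\le p$, and $Z_x$ meets $\Gamma$ whenever $V_x$ does.

*The candidates.* For $m\in\mathbb R^p$, the image of $Z_x$ under $z\mapsto(w,m\cdot u)\in\mathbb R^{p+1}$ has empty interior. Eliminate quantifiers from its definition, with both $x$ and $m$ as parameters. For given $(x,m)$, multiply the resulting polynomials that do not vanish identically. This gives a nonzero polynomial
$$P_m(w,s)=\sum_\alpha P_{m,\alpha}(s)\,w^\alpha$$
that vanishes on the image. Its degree is at most some $D\le\ell^{E(\nu)}$ that is independent of $x$ and $m$.

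Let $\mathcal M=\{m\in\mathbb Z^p\setminus\{0\}:|m|_\infty\le D\}$. Let $C$ consist of $0$ and the real parts of the complex roots of all nonzero $P_{m,\alpha}$ with $m\in\mathcal M$. Consider the nonzero numbers $|\gamma|\prod_\zeta|c-\zeta|$, where $c\in C$, $\gamma$ is the leading coefficient of one of these polynomials, and $\zeta$ runs over a sub-multiset of its roots. Let $A$ be the set of ratios of two such numbers. Semialgebraic steps can list $C$ and $A$, with repetitions to give the lists a fixed length.

The candidates are the elements of $C$ and the numbers
$$\mathsf{Log}(a')+e\cdot\mathsf{Log}\,|\mathsf{Log}(a)-c|\qquad(a,a'\in A,\ c\in C,\ e\in\mathbb Z,\ |e|\le D),\tag{2}$$
where a zero argument is replaced by 1 and the precision is at most 1. Put $\kappa=(p+2)D$ and $R=36\kappa^2$.

*Each combination controls another.* Fix a point of $Z_x\cap\Gamma$. For $m\in\mathcal M$, let $s_m=m\cdot u$, let $c_m\in C$ be nearest to $s_m$, and put $\rho_m=|s_m-c_m|$. If some $\rho_m\le R$ we are done, so assume that all $\rho_m>R$.

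Every root $\zeta$ satisfies $|s_m-\zeta|\ge\rho_m$. By the triangle inequality, $|s_m-\zeta|$ is then within a factor 2 of $\max(\rho_m,|c_m-\zeta|)$. So for nonzero $P_{m,\alpha}$, the value $|P_{m,\alpha}(s_m)|$ is within a factor $2^D$ of one of the numbers above times $\rho_m^e$, with $0\le e\le D$.

The terms of $P_m(w,s_m)$ sum to zero and are not all zero. So the two largest agree in absolute value up to a factor $(D+1)^p$. Let $m'\in\mathcal M$ be the difference of their exponents. Taking logarithms and using $\log w=u$ gives
$$|s_{m'}-\log a_m-e_m\log\rho_m|\le\kappa\tag{3}$$
for some $a_m\in A$ and some integer $|e_m|\le D$.

*A cycle locates a combination.* The map $m\mapsto m'$ on the finite set $\mathcal M$ has a cycle. Choose $m$ on it so that $\rho:=\rho_{m'}$ is the largest value on the cycle. Let $b$ be the computed value of $\mathsf{Log}(a_m)-c_{m'}$. By (3),
$$\big|\,|b|-\rho\,\big|\le D\log\rho+\kappa+1\le3\kappa\sqrt\rho\le\rho/2.$$
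Hence $\mathsf{Log}|b|$ is within 2 of $\log\rho$. Now apply (3) to $m'$. It shows that $s_{m''}$ is within $\kappa+1+2D\le R$ of $\mathsf{Log}(a_{m'})+e_{m'}\mathsf{Log}|b|$. This is one of the candidates (2). ∎

### 4.2 Flatness

**Lemma 5 (Straight Arcs).** For $T\ge1$ there is $R=E(F+T)$ with the following property. If an exponential set $Y\subseteq\mathbb R^K$ of format $F$ contains $R$ points at mutual distance at least $1/T$, then it contains a $C^1$ arc of length $T$ whose unit tangents differ by at most $1/T$.

*Proof.* Write $Y=\theta(V\cap\Gamma)$ with $V$ prepared. Each coordinate projection of $Y$ has at most $E(F)$ components. If all of them have length at most $R_0$, then $Y$ lies in $E(F)^K$ cubes of side $R_0$, which bounds $R$. So for any prescribed elementary $R_0$, we may assume that $\tau(V\cap\Gamma)$ contains an interval of length $R_0$, where $\tau$ is some $\theta_j$.

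Apply Lemma 4. Each $Z\cap Z_i\cap\Gamma$ is locally a manifold of dimension at most one, on which $\tau$ is an immersion. Where its dimension is one, the tangent vector $\xi$ with $d\tau(\xi)=1$ spans $T_zZ_i\cap\ker d\lambda$. So $\xi$ is a semialgebraic function of $z$.

Cut the unit sphere by a grid into cells of diameter at most $1/T$. Partition $Z\cap Z_i$ according to the cell containing $d\theta(\xi)/|d\theta(\xi)|$, with one more part where the kernel is zero. By (F2), the intersections of these parts with $\Gamma$ have $M\le E(F+T)$ components in total. Each is a point or an arc parametrized by $\tau$, and their images under $\tau$ cover the interval.

Take $R_0>MT$. Then $\tau$ varies by more than $T$ on one of these arcs. Its image under $\theta$ contains the required arc. ∎

*Proof of Lemma 2.* Let $\Lambda=2\pi\mathbb Z^K$ and $\mathcal V=\{v\in\mathbb Z^K:|v|\le Q+1\}$. For a subspace $L$, say that two points are *$L$-apart* if they satisfy the inequalities defining apartness for all $n\in\mathcal N\cap L^\perp$. If $L\ne\mathbb R^K$ is spanned by vectors of $\mathcal V$, then $\mathcal N\cap L^\perp\ne\emptyset$, by Cramer's rule and Hadamard's inequality.

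For $r=0,\dots,K$ we construct a subspace $L_r$, spanned by $r$ independent vectors of $\mathcal V$, and an exponential set $Y_r$ such that:

1. $Y_r+L_r=Y_r$;
2. each point of $Y_r$ is within $2r\varepsilon'$ of a point of $Y+\Lambda$;
3. $Y_r$ contains $N_r$ pairwise $L_r$-apart points.

We start with $Y_0=Y$. We set $N_K=1$ and determine the other $N_r$ below. Then $Y_K=\mathbb R^K$, and property 2 at the origin proves the lemma with $N=N_0$.

*The construction.* Let $r<K$. Fix a finite grid in $[0,7]$ of mesh at most $\varepsilon'/(Q+1)$, containing both endpoints. For $v\in\mathcal V\setminus L_r$, let $G_v$ be the set of $z$ such that $z+sv$ is within $\varepsilon'$ of a point of $Y_r$ for every grid value $s$. Call a point *good* if it lies in some $G_v$.

The set $G_v$ is $L_r$-invariant. Since $2\pi v\in\Lambda$, every point of $G_v+\mathbb Rv$ is within $2\varepsilon'$ of a point of $Y_r+\Lambda$. Suppose there are $|\mathcal V|N_{r+1}$ pairwise $L_r$-apart good points. Then some $G_v$ contains $N_{r+1}$ of them, and we put
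$$L_{r+1}=L_r+\mathbb Rv,\qquad Y_{r+1}=G_v+\mathbb Rv.$$
The definition of $Y_{r+1}$ uses one copy of $Y_r$ per grid value. So all formats are bounded by an elementary number that does not depend on the $N_r$.

*There are enough good points.* Suppose not, and take a maximal set $A$ of pairwise $L_r$-apart good points. Then $|A|<|\mathcal V|N_{r+1}$. Every good point lies in a slab
$$|n\cdot(z-a)|\le1\qquad(a\in A,\ n\in\mathcal N\cap L_r^\perp).$$
Each slab contains at most two of the $N_r$ points in property 3. The complement of the slabs is a union of at most $(|A|+1)^{|\mathcal N|}$ polyhedra $\Pi$, each defined by at most $2|\mathcal N|$ inequalities. So the format of $Y_r\cap\Pi\cap L_r^\perp$ does not depend on $|A|$.

Let $R$ be the bound of Lemma 5 for this format and for $T=\max(H,14Q/\varepsilon')$. Define
$$N_r=2|\mathcal N||\mathcal V|N_{r+1}+R\,(|\mathcal V|N_{r+1})^{|\mathcal N|}.$$
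This recursion keeps $N_0$ elementary. Some polyhedron $\Pi$ contains $R$ of the points. Their orthogonal projections to $L_r^\perp$ lie in $Y_r\cap\Pi$ and have mutual distance at least $1/H$. Lemma 5 gives an arc $\gamma$ in $Y_r\cap\Pi\cap L_r^\perp$, which we parametrize by length.

Put $z=\gamma(0)$ and $\xi=\gamma'(0)$. Dirichlet's theorem on simultaneous approximation gives an integer $1\le q\le Q$ and $v\in\mathbb Z^K$ with $|v-q\xi|\le\varepsilon'/14$. Since $\xi$ is a unit vector orthogonal to $L_r$, we have $v\in\mathcal V\setminus L_r$. For $0\le s\le7$,
$$|z+sv-\gamma(sq)|\le7\varepsilon'/14+7Q/T\le\varepsilon'.$$
So $z$ is a good point outside all the slabs, a contradiction. ∎

### 4.3 Execution without Large Numbers

A program with $N$ calls to $\mathsf{Exp}$ can produce a tower of height $N$, so we cannot execute it literally. We keep the large values symbolic.

An *$H$-cone* is a nonempty set
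$$\Omega=\{t\in\mathbb R_{>0}^r:t^m\ge2^H\text{ for all }m\in M^+\},$$
where $M^+$ contains exactly one of $\pm m$ for each nonzero $m\in\mathbb Z^r$ with $|m|_\infty\le H$. In logarithmic coordinates a cone is convex and has interior points. For $r=0$ it is a single point. The *height* of a rational coefficient is its bit length. The height of a rational exponent vector is the largest absolute value of its numerators and denominators.

**Lemma 6 (Dominant Terms).** There is $a=E(\nu)$ with the following property. Let $g:\mathbb R_{>0}^r\to\mathbb R$ be defined without parameters by a Tarski formula of length at most $h$ with $\nu$ variables. Let $\Omega$ be an $h^a$-cone. Then $g=0$ on $\Omega$, or
$$|g/(c\,t^q)-1|\le2^{-h}\quad\text{on }\Omega\tag{4}$$
for some rational $c\neq0$ and $q$ of height at most $h^a$. Moreover, one of the following holds:

- $g$ is *stable*: it is within $2^{-h}$ on $\Omega$ of a rational constant of height at most $h^a$;
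- $g$ is *large*: (4) holds with $q\ne0$, and $|g|\ge2^h$ on $\Omega$.

These data can be computed in elementary time.

*Proof.* Eliminate quantifiers from the definitions of the graph of $g$, its sign sets and its set of continuity points. The graph has empty interior, so $g$ satisfies a nontrivial integer equation $\sum_iP_i(t)g^i=0$. Let $B=h^{E(\nu)}$ be a sufficiently large bound for $h$ and for the degrees, numbers of terms and coefficient lengths of all these polynomials. Take $H=h^a=B^{10}$.

On $\Omega$, one monomial of each nonzero polynomial dominates, with relative error at most $B2^{B-H}$. So each polynomial has constant sign on $\Omega$, and so does $g$. The set of continuity points is dense and is defined by such signs, so it contains $\Omega$.

Suppose $g\neq0$, and let $a_it^{\alpha_i}$ be the dominant monomial of each nonzero $P_i$. Comparing the two largest terms of the equation gives
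$$\big|\log(|g|/t^q)\big|=O(B)$$
for some $q=(\alpha_i-\alpha_j)/(j-i)$. Distinct vectors $q,q'$ of this form satisfy $|\log_2t^{q-q'}|\ge H/B^2$. Since $\Omega$ is connected, the same $q$ works throughout.

Substitute $g=yt^q$ and divide by the dominant power $t^{\alpha_i+iq}$. A fixed nonzero integer polynomial $\sum_{i\in I}a_iy^i$ then has absolute value at most $2^{O(B^2)-H/B}$. So $y$ is within $2^{-B^7}$ of one of its roots. Distinct roots are at least $2^{-O(B^2)}$ apart [21], so by connectedness the root is the same throughout $\Omega$.

Choose a rational $c$ of height $O(B^2)$ within $2^{-B^2}$ of all values of $y$. This gives (4). If $q=0$, then $g$ is stable. Otherwise $t^q\ge2^{H/B}$ throughout $\Omega$, or $t^q\le2^{-H/B}$ throughout $\Omega$. Then $g$ is large, or stable with constant 0. The data can be found by enumeration and checked using (F1). ∎

**Lemma 7 (Simulation).** Consider a program of size at most $N$ without $\mathsf{Mod}$, and a rational input of bit length at most $b\ge2$. In elementary time one can label each output either as *large* or with a rational constant of bit length at most $b^{E(N)}$, so that the following holds. For every set $X$ of at most $N$ reals, there is a run in which:

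- each output labelled with a constant is within $1/4$ of that constant;
- each large output is at distance more than 1 from $X$.

*Proof.* A *scheme* assigns rules to an initial segment of the calls. An $\mathsf{Exp}$ call may be *free*. The answer to the $j$-th free call is a new variable $t_j$, and we call its argument $u_j$. Any other $\mathsf{Exp}$ call is answered by $c\,t^q$, and a $\mathsf{Log}$ call by $c+q\cdot u$. Here $c$ and $q$ are rational, and $q$ involves only earlier free calls.

All values before the first unanswered call are then semialgebraic functions of $t_1,\dots,t_r$, defined with $O(N^2)$ variables. Let $a$ be the exponent of Lemma 6 for this number of variables.

We maintain a nondecreasing bound $h$ on the heights of the rules and on the lengths of these definitions. Initially $h$ is polynomial in $b$ and larger than a suitable elementary function of $N$. In particular $h\ge4N$ and $2^h>3N^2h^{a+4}$ hold throughout.

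For $e\in[-h^{-4},h^{-4}]^r$, define $t(e)$ recursively by $\log t_j=u_j+e_j$. The scheme is *valid* if all its answers are legal at every $t(e)$. Increasing $h$ preserves validity. We start from the empty scheme and repeat the following round. Let $\eta$ be the precision of the program.

*Separating the free calls.* Put $H_r=h^a$ and $H_{j-1}=H_j^{2a}$. For $j=1,\dots,r$ we try to construct an $H_j$-cone $\Omega_j$ that contains $(t_1(e),\dots,t_j(e))$ for all $e$. Exponent vectors with $m_j=0$ are already handled by $\Omega_{j-1}$.

Let $m\in\mathbb Z^j$ with $m_j\ne0$ and $|m|_\infty\le H_j$. The function $g=m\cdot u$ depends only on $t_1,\dots,t_{j-1}$. Apply Lemma 6 to it on $\Omega_{j-1}$, with length bound $H_j^2$. We have $\log t^m=g+m\cdot e$ and $|m\cdot e|\le H_j$. If $g$ is large, or stable with constant $|c|\ge3H_j$, then a known one of $t^m,t^{-m}$ is at least $2^{H_j}$ for all $e$, as required.

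Otherwise $g$ is stable with $|c|<3H_j$. Replace the answer to the $j$-th free call by
$$c'\prod_{i<j}t_i^{-m_i/m_j},$$
where $c'$ is a rational of height $O(H_j)$ with $|\log c'-c/m_j|\le\eta/4$. Discard all later rules, increase $h$ to cover $m$ and the new rule, and end the round. The logarithm of the new answer differs from its argument by
$$\log c'-g/m_j-\sum_{i<j}(m_i/m_j)e_i.$$
With the new $h$, the sum is at most $Nh\cdot h^{-4}\le\eta/4$ in absolute value. Also $|g-c|\le\eta/4$. So the scheme is valid.

*Answering the next call.* Suppose all the cones were constructed and a call remains. If it is $\mathsf{Exp}$, make it free. If it is $\mathsf{Log}(g)$, obtain (4) on $\Omega_r$ and answer $c'+q\cdot u$, with $c'$ within $\eta/4$ of $\log c$. Increase $h$ accordingly. The error of a $\mathsf{Log}$ answer comes from $c'$, from (4) and from $q\cdot e$. Each contributes at most $\eta/4$, so the scheme is valid.

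*Termination.* Mark each call 2 if it is unanswered, 1 if it is free, and 0 otherwise. Each of these rounds decreases the resulting word lexicographically. So there are at most $3^N$ rounds. Each raises $h$ to a power $E(N)$, so the final $h$ is at most $b^{E(N)}$.

*The outputs.* At the end all calls are answered and $\Omega_r$ has been constructed. Label the outputs using Lemma 6. Every $e$ gives a run in which the stable outputs are close to their constants.

Choose $e$ uniformly at random. Let $g$ be a large output, let $j$ be the last index with $q_j\ne0$, and let $f\in X$. The event $|g-f|\le1$ confines $q\cdot\log t$ to an interval of length $6\cdot2^{-h}$. Now $q\cdot\log t$ equals $q_je_j$ plus a function of $e_1,\dots,e_{j-1}$, and $|q_j|\ge h^{-a}$. So the event has probability at most $3\cdot2^{-h}h^{a+4}<N^{-2}$. There are at most $N^2$ such events, so some $e$ avoids them all. ∎

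**Theorem 8 (δ-Completeness).** There are an absolute constant $C$ and a procedure, δ-complete in the sense of Definitions 1 and 2, for all sentences. On a prenex sentence with $k\ge1$ quantifier blocks it runs in time $\mathrm{tow}_{Ck}(n)$, where $n$ is the bit length of $(\varphi,\delta)$.

*Proof.* Prenexing does not change the atoms, so it commutes with weakening. Apply Section 3.1 and Proposition 3 to the quantifier-free part, and then to the $k-1$ inner blocks. Each application costs a fixed number of exponentials. The outermost block gives a system without parameters. It suffices to decide (1) for this system in elementary time.

Follow the recursion of Algorithm 2, keeping all parameters rational. Steps 1 and 2 are programs without $\mathsf{Mod}$. Their outputs are a success bit and, in Step 2, the centers $n\cdot\theta(z_i)$. Apply Lemma 7 to them, with a size bound of at least $|\mathcal N|+2$.

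Taking $X=\{0,1\}$ shows that the bit is not labelled large. So we learn its value in an actual run. This settles Step 1. It also justifies returning 1 when Step 2 succeeds.

Suppose Step 2 fails, and let $z$ be any exact solution. Take
$$X=\{0,1\}\cup\{n\cdot\theta(z):n\in\mathcal N\}.$$
Step 2 also fails in the run supplied by Lemma 7. So some $n\cdot\theta(z)$ is within 1 of a center. That center cannot be labelled large. Hence $n\cdot\theta(z)$ is within $5/4$ of one of the computed constants.

In place of the $\mathsf{Mod}$ calls, compute for each constant a rational $c'$ within $2\eta$ of $2\pi\mathbb Z$. Choose it within $2\eta$ of the multiple of $2\pi$ at distance at most $5/4$ from the constant, whenever there is one. Recurse on all pairs $(n,c')$. Correctness follows as in Proposition 3.

The sizes of the programs do not depend on the values of the parameters. By Lemma 7, each of the $K$ levels raises the bit length of the parameters to an elementary power. So the total time for this system is elementary. ∎

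## 5 Lower Bounds

We now show that the tower is unavoidable. An inexact cosine cannot test whether a given number is a multiple of $2\pi$. With quantifiers, however, it defines very fine rational grids exactly.

Fix $\delta=1/4$. Say that $\varphi$ holds *surely* if $\varphi^{+\delta}$ holds, and *possibly* if $\varphi^{-\delta}$ holds. A formula defines a set *exactly* if both versions define that set. Let
$$\mathrm{Near}(s):=\cos s-\tfrac12\ge0.$$
This holds surely if $\|s\|\le1/2$. If it holds possibly, then $\|s\|<\pi/2$. We use one elementary fact:
$$\|i\alpha\|<\pi/2\ \text{ for }i=1,\dots,N\quad\Longrightarrow\quad\|\alpha\|<\pi/(2N).\tag{5}$$
To see it, reduce to $|\alpha|<\pi/2$. If $|(i-1)\alpha|<\pi/2$, then $|i\alpha|<\pi$, and so $|i\alpha|=\|i\alpha\|<\pi/2$.

**Lemma 9 (Refining a Grid).** Let $N\ge4$, and let $G$ define $\{1/N,2/N,\dots,1\}$ exactly. Put $L=\operatorname{lcm}(1,\dots,N)$ and
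$$
\begin{aligned}
B(s)&:=\forall a,b,c\ \big(G(a)\wedge G(b)\wedge cb=a\ \to\ \mathrm{Near}(sc)\big),\\
G'(z)&:=0<z\le1\ \wedge\ \forall s\ \big(B(s)\to\mathrm{Near}(sz)\big).
\end{aligned}
$$
Then $G'$ defines $\{1/L,2/L,\dots,1\}$ exactly.

*Proof.* The variable $c$ ranges over the ratios $i/j$ with $1\le i,j\le N$. So $B(s)$ holds surely for every $s\in2\pi L\mathbb Z$.

Suppose $B(s)$ holds possibly. By (5), $\|s/j\|<\pi/(2N)$ for each $j\le N$. Thus $s=2\pi jk_j+r_j$, with $k_j\in\mathbb Z$ and $|r_j|<j\pi/(2N)\le\pi/2$. The $r_j$ are congruent modulo $2\pi$, so they are equal. Hence every $j\le N$ divides $k_1$, and $s$ is within $\pi/(2N)\le1/2$ of $2\pi L\mathbb Z$.

Let $z=i/L$ with $1\le i\le L$. Whenever $B(s)$ holds possibly, we get $\|sz\|\le1/2$. So $G'(z)$ holds surely.

Conversely, suppose $G'(z)$ holds possibly. Then $\mathrm{Near}(sz)$ holds possibly whenever $B(s)$ holds surely. So $\|2\pi Lzi\|<\pi/2$ for all integers $i$. By (5), $Lz$ is an integer. ∎

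**Theorem 10 (Hardness).** Let $\delta=1/4$. For each $j\ge1$, δ-deciding sentences with $2j$ quantifier blocks, starting with $\exists$, is $j$-NEXP-hard under polynomial-time reductions. With no bound on the number of blocks, the problem is TOWER-complete. The hard instances use no transcendental function other than cosine, and each of them is either surely true or not possibly true.

*Proof.* For $n\ge3$, define
$$G_1(z):=\exists\beta_0,\dots,\beta_{n-1}\ \Big(\bigwedge_i\beta_i^2=\beta_i\ \wedge\ 2^nz=1+\sum_i2^i\beta_i\Big),$$
and put $G_{j+1}=G_j'$. By Lemma 9, $G_j$ exactly defines a grid of $N_j$ points, where $N_1=2^n$. Since $\operatorname{lcm}(1,\dots,N)\ge2^N$ for $N\ge7$ [22], we have $N_j\ge\mathrm{tow}_j(n)$.

The length of $G_j$ is $2^{O(j)}n^{O(1)}$. For $j\ge2$ it is a $\Pi_{2j-2}$ formula. Consequently, for all $j\ge1$, a universal statement about grid points with a quantifier-free body is $\Pi_{2j-1}$.

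*Storing a table.* For $y_1,y_2>0$ and grid points $a,b$, put $\omega_{ab}=1/(y_1+a+y_2b)$. We read a table of bits from a real number $x$ with the tests
$$\mathrm{One}(a,b):=\cos(x\omega_{ab})\ge\tfrac12,\qquad\mathrm{Zero}(a,b):=\cos(x\omega_{ab})\le-\tfrac12.$$
If $y_1,y_2$ are algebraically independent, the numbers $\omega_{ab}$ are linearly independent over $\mathbb Q$. Indeed, as rational functions of $y_1$ over $\mathbb Q(y_2)$, they have distinct poles. By Kronecker's theorem, the vectors $(x\omega_{ab})_{a,b}$ are dense modulo $2\pi$. So every table of bits is represented by some $x$ for which the correct tests hold surely.

Conversely, for any $x,y_1,y_2$, define a table by the signs of the cosines. Every test that holds possibly agrees with this table.

*Encoding a computation.* Fix a nondeterministic Turing machine and an input on which all computations fit in an $N_j\times N_j$ tableau. Halting configurations are repeated. Encode each tableau symbol by a fixed number of bits, with one real $x_i$ for each bit position. Consider the sentence
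$$\exists\vec x,y_1,y_2,d\ \Big[y_1,y_2>0\ \wedge\ G_j(d)\ \wedge\ \forall a,b\ \big(G_j(a)\wedge G_j(b)\to a\ge d\wedge\mathrm{Local}(a,b)\big)\Big].$$
It forces $d=1/N_j$, so neighboring cells are addressed by adding $d$. The formula $\mathrm{Local}$ states the usual Cook–Levin conditions on the first row, the borders, the $2\times3$ windows and acceptance. Each condition has an exact polynomial guard on the position and lists the permitted bit patterns. So the tests $\mathrm{One}$ and $\mathrm{Zero}$ occur only positively. The reciprocals $\omega$ are introduced by further guarded universal variables.

The sentence is $\Sigma_{2j}$. If the machine accepts, it holds surely. If it holds possibly, the table of signs is an accepting tableau.

For fixed $j$, take $n$ polynomial in the input length. This proves $j$-NEXP-hardness. For a machine running in TOWER time, take $j$ elementary in the input length. The reduction is then elementary. Membership in TOWER follows from Theorem 8. ∎

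The case $j=1$, together with Theorem 8, shows that unbounded $\exists\forall$ problems are NEXP-hard and solvable in elementary time. The non-elementary lower bound does not depend on our choice of error model.

**Corollary 11.** Consider sentences whose atoms all have the form $\pm\cos(f)-c\ge0$ or $\pm\cos(f)-c>0$, with $f$ a rational polynomial and $c\in\mathbb Q$. Weaken each atom $t\ge0$ or $t>0$ to $t\ge-\delta$, as in [1]. The resulting δ-decision problem with unbounded quantifiers is TOWER-complete, and it is hard already for $\delta=1/8$.

*Proof.* On these atoms, our δ-weakening implies that of [1]. So Theorem 8 gives the upper bound.

For hardness, the formula $\forall y\ \mathrm{Near}(fy)$ defines $f=0$ exactly. The atoms $f\ge0$ and $f>0$ are equivalent to $\exists v\,(f-v^2=0)$ and $\exists v\,(fv^2-1=0)$. So all polynomial atoms can be removed from the sentences of Theorem 10, without changing whether they hold surely or possibly. Finally, the $1/8$-weakening of [1] implies our $1/4$-weakening on the remaining atoms. ∎

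## 6 Conclusion

With exact arithmetic and independent errors on the calls to exp, sin and cos, δ-decision over the unbounded reals is TOWER-complete, and the height of the tower is linear in the number of quantifier blocks. Unbounded magnitudes and nested exponentials alone have only elementary cost. The tower comes from alternation combined with periodicity, since two more blocks turn an exact grid into an exponentially finer one.

The procedure is a complexity result and is not meant for direct implementation. Two questions remain. The first is the exact complexity of the $\exists\forall$ fragment. The second is whether one exponential for every two blocks, as in our lower bound, also suffices.
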